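# Subtrajectory Clustering: Approximability in Terms of Trajectory Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the subtrajectory-clustering problem of Agarwal et al. (PODS 2018). A set of trajectories is to be summarized by a dictionary of *pathlets*, with a charge for each pathlet, for uncovered points, and for the discrete Fréchet distance of each assignment. The best known approximation ratio is $O(\log m)$, where $m$ is the total number of points.

We show that the ratio need not depend on the number of trajectories. If each trajectory has at most $L$ points, a randomized polynomial-time algorithm achieves ratio $O(\log L)$ for $O(1)$-packed trajectories and $O(\log^2 L)$ for arbitrary ones. If a pathlet may be reused within a trajectory, the ratio is $O(\log L)$ without any packedness assumption.

Both $O(\log L)$ bounds are tight. For every sufficiently large $L$, approximation within a factor $\Omega(\log L)$ is NP-Hard, even for 3-packed trajectories in the plane. In terms of $m$, we prove hardness within $\Omega(\log m/\log\log m)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.

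## 1 INTRODUCTION

Large collections of trajectories are repetitive. Two taxi trips rarely agree from start to finish, but most of each trip consists of stretches that many other trips also follow. Agarwal, Fox, Munagala, Nath, Pan, and Taylor [1] turned the search for these stretches into an optimization problem. One chooses a dictionary of point sequences, called pathlets, and assigns subtrajectories to them. The objective balances the size of the dictionary, the portions left uncovered, and the distances between subtrajectories and their pathlets.

Their results place the problem between two classical ones. They prove NP-Hardness from facility location, which has constant-factor approximations in every metric. They obtain an $O(\log m)$-approximation from set cover, which has no such approximations unless $\mathrm{P}=\mathrm{NP}$. They note that the logarithm is unavoidable if the distance function is arbitrary, but this says nothing about the Fréchet distance. There, the triangle inequality and the freedom to invent pathlets might remove the logarithm altogether.

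The question matters because trajectory data sets grow mainly by acquiring more trips, while the length of a trip stays about the same. A guarantee of $O(\log m)$ deteriorates as data accumulate. We show that this deterioration can be avoided, and that a logarithmic dependence on the length of a single trip cannot.

### 1.1 Our Contributions

Let the input consist of $n$ trajectories, each with at most $L$ points, and let $m$ be the total number of points. In the model of [1], which we call *single-use*, each copy of a pathlet serves at most one subtrajectory of each trajectory. We also consider the *reuse* model, which drops this restriction. The table compares approximation ratios.

| Model and input | Previous ratio | Our ratio | NP-Hard within |
|---|---|---|---|
| Single-use, $O(1)$-packed | $O(\log m)$ [1] | $O(\log L)$ | $\Omega(\log L)$ |
| Single-use, arbitrary | $O(\log m)$ [1] | $O(\log^2 L)$ | $\Omega(\log L)$ |
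| Reuse, arbitrary | not treated in [1] | $O(\log L)$ | $\Omega(\log L)$ |

Our algorithms are randomized. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best possible ratio in the first and third rows is $\Theta(\log L)$. The algorithms solve a linear program, and they are slower than the near-quadratic $O(\log^2 m)$-approximation of [1] for packed trajectories.

**Hardness.** Set cover cannot be encoded directly, because pathlets that cover a common point must resemble each other near that point. The shared portion is then itself a pathlet, and it may give an unintended cheap solution. In Section 3 we nest pathlets along a straight road so that every possible pathlet is dominated by an intended one. Nesting to depth $M$ needs $2^{O(M)}$ points per trajectory, and we extract a gap of $\Omega(M)$ from it.

**Algorithms.** Randomized rounding at rate $O(\log L)$ covers each trajectory with good probability. However, the number of failures still grows with $n$, so we cannot repair them one at a time. In Section 4 we build one small *backup dictionary* that repairs all of them. Where the fractional solution is crowded, it can pay for single-point pathlets. Where it is not, the trajectories passing through impose only $L^{O(1)}$ different constraints, however many trajectories there are. Section 5 derives the approximation algorithms.

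**Covering.** The same idea applies to trajectories of unbounded length when the pathlets are short (Section 6). If $k$ reusable pathlets with at most $\ell$ points each cover the input within discrete Fréchet distance $\Delta$, we find $O(k\log(\ell+1))$ such pathlets that cover it within $O(\Delta)$.

### 1.2 Prior Work

To our knowledge, $O(\log m)$ was the best published ratio for the objective of [1], and no superconstant hardness had been published for it under the Fréchet distance.

Buchin et al. [5] study the problem of finding a single large cluster, for which Gudmundsson and Wong [11] give conditional lower bounds on the running time. Chen et al. [7] learn pathlets for paths in a graph. Hermelin et al. [12] study the related problem of writing strings as exact concatenations of dictionary words.

Akitaya et al. [2] introduced a covering version with a fixed radius and pathlets of complexity $\ell$. With a constant-factor increase in radius, known algorithms use $O(k\ell\log k)$ pathlets [4] or $O(k\log m)$ pathlets [8, 13]. These results concern the continuous Fréchet distance, so Section 6 does not subsume them. For the discrete distance, $O(k\min\{\ell,\log m\})$ pathlets are easy to obtain.

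Our proofs borrow several ideas. The bit patterns in Section 3.1 adapt the rectangle family that Pach and Tardos [18] use to bound the size of $\varepsilon$-nets. Section 3.2 uses the 2-to-1 Games Theorem [9, 14] and Mossel's Gaussian bounds [17], in the style of Dinur, Mossel, and Regev [10], followed by expander replacement [19]. Section 3.3 follows the outline of Lund and Yannakakis [16]. Filtering and consolidating a fractional solution are standard in facility location [6, 15, 21], as is rounding with alteration in covering problems [22].

## 2 THE CLUSTERING MODEL

Trajectories and pathlets are finite sequences of points in $\mathbb{R}^2$. A *subtrajectory* is a contiguous part of a trajectory. Points at different positions of the input are treated as different, even if they coincide. Let $\mathcal{T}$ be the set of input trajectories, and assume $L\ge2$.

A *coupling* of two sequences is a list of pairs that starts with their first points, ends with their last points, and advances in one or both sequences by one position at each step. Its *width* is the largest distance within a pair. The discrete Fréchet distance $\mathrm{fr}$ is the minimum width of a coupling. It satisfies the triangle inequality.

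A trajectory is *$\kappa$-packed*, for $\kappa\ge1$, if its polygonal curve has length at most $\kappa r$ inside every disk of radius $r$. Length is counted with multiplicity.

A *clustering* consists of a multiset $\mathcal{P}$ of arbitrary pathlets and a set $\mathcal{T}(P)$ of subtrajectories assigned to each $P\in\mathcal{P}$. Assigned subtrajectories may overlap. In the single-use model, $\mathcal{T}(P)$ contains at most one subtrajectory of each trajectory. Let $\tau(T)$ be the fraction of the points of $T$ that lie in no assigned subtrajectory. The cost of the clustering is

$$c_1|\mathcal{P}|+c_2\sum_{T\in\mathcal{T}}\tau(T)+c_3\sum_{P\in\mathcal{P}}\sum_{S\in\mathcal{T}(P)}\mathrm{fr}(S,P),$$

where $c_1,c_2,c_3\ge0$ are part of the input. We write $\mathrm{OPT}$ for the optimal cost.

## 3 HARDNESS

We reduce from an intermediate problem, which we call *two-sided cover*. An instance has disjoint vertex sets $U$ and $V$, an alphabet $[M]=\{1,\dots,M\}$, and a collection of *clauses* $(u,v,X,Y)$ with $u\in U$, $v\in V$, and $X,Y\subsetneq[M]$.

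We must give each vertex $w$ a list $A_w\subseteq[M]$. A clause is *violated* if $A_u\subseteq X$ and $A_v\subseteq Y$. Let $\mathrm{opt}$ be the minimum of $\sum_w|A_w|$ over lists that violate no clause. The *degree* is the largest number of clauses containing one vertex of $U$.

### 3.1 From two-sided cover to trajectories

**Lemma 3.1.** *Given a two-sided cover instance of degree $d$, one can construct 3-packed trajectories with $O(16^Md^2)$ points each such that, in both models,*

$$4^M\cdot\mathrm{opt}/2\ \le\ \mathrm{OPT}\ \le\ 4^M(\mathrm{opt}+|U|).$$

*The construction takes time polynomial in $2^M$ and the size of the instance.*

*Proof.* We first pass to a hitting problem and then realize it geometrically.

**Sites and keys.** Consider tuples $s=(u,v,a,b)$ with $u\in U$, $v\in V$, and $a,b\in\{0,1\}^{2M}$. Level $i\in[2M]$ is *active* at $s$ if $a_i=b_i$. We call $s$ a *site* if there is a clause $(u,v,X,Y)$ such that every inactive level $i\le M$ lies in $X$ and every inactive level $M+j$ has $j\in Y$. Every site has an active level, since $X\ne[M]$.

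A *key* is a triple $(i,w,z)$ with $z\in\{0,1\}^{2M}$, where $w\in U$ if $i\le M$ and $w\in V$ otherwise. The level-$i$ key of $s$ is

$$(i,\ w,\ a_1\cdots a_i\,b_{i+1}\cdots b_{2M}),$$

with $w=u$ if $i\le M$ and $w=v$ otherwise. A key *hits* $s$ if it is the key of an active level of $s$. Let $h$ be the least number of keys that hit all sites. We claim that

$$4^M\cdot\mathrm{opt}/2\le h\le4^M\cdot\mathrm{opt}.\tag{1}$$

For the upper bound, take optimal lists. Choose all keys $(i,u,z)$ with $i\in A_u$ and all keys $(M+j,v,z)$ with $j\in A_v$. The clause of a site is not violated, so $A_u\setminus X$ or $A_v\setminus Y$ supplies an active level whose key was chosen.

For the lower bound, let $H$ hit all sites. Call $(i,w,z)$ *blocked* if $H$ contains this key or the key obtained by flipping bit $i$ of $z$. At most $2|H|$ keys are blocked. Let $\varphi_{i,w}$ flip bit $i$ of $z$ when $(i,w,z)$ is blocked, and leave $z$ unchanged otherwise. This map is an involution.

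Choose one uniformly random string $z$ and put $z_w^M=z$ for all $w$. For $u\in U$ and $v\in V$, define

$$z_u^{i-1}=\varphi_{i,u}(z_u^i)\quad(i\le M),\qquad z_v^{i}=\varphi_{i,v}(z_v^{i-1})\quad(i>M).$$

Let $A_u$ consist of the $i$ for which $(i,u,z_u^i)$ is blocked. Let $A_v$ consist of the $j$ for which $(M+j,v,z_v^{M+j})$ is blocked. Each $z_w^i$ is uniform, so the expected total list size is at most $2|H|/4^M$.

Suppose these lists violate a clause $(u,v,X,Y)$. Put $b=z_u^0$ and $a=z_v^{2M}$. Step $i$ can change only bit $i$, so the level-$i$ key of $(u,v,a,b)$ is $(i,w,z_w^i)$. Moreover, level $i$ is inactive exactly when this key is blocked. Hence $(u,v,a,b)$ is a site that $H$ does not hit, a contradiction. This proves (1).

**The road.** The *address* of a site is $(a_1,\dots,a_M,v,a_{M+1},\dots,a_{2M})$. Form the trie of all strings in $\{0,1\}^M\times V\times\{0,1\}^M$. A node has level $i$ if its last symbol is the $i$th bit.

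Each node has a *tour*, which is a sequence of *stops*. The tour of a leaf is one stop, owned by that leaf. The tour of an internal node $\nu$ lists, for each child in turn, a new stop owned by $\nu$ followed by the tour of the child. Give the stops in the tour of the root the $x$-coordinates $1,2,\dots$.

For $u\in U$, delete the branches whose vertex $v$ shares no clause with $u$, together with the stop preceding each such branch. At most $\Lambda=4^{M+1}d$ stops remain.

Fix a site $s=(u,v,a,b)$ and consider the trie that remains for $u$. A level-$i$ node with bits $a'_1,\dots,a'_i$ is *active for $s$* if $a'_i=b_i$. Its key is then $(i,w,a'_1\cdots a'_ib_{i+1}\cdots b_{2M})$. Here $w=u$ if $i\le M$, and otherwise $w$ is the vertex of $V$ that appears in the node. A key determines its node.

Color each stop with the key of the nearest active ancestor of its owner, counting the owner itself. If there is no such ancestor, use a color private to $s$. Map all colors, over all sites, to equally spaced heights in $[0,1]$, and let $\varepsilon$ be the spacing.

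The trajectory $T_s$ visits the remaining stops from left to right, each at the height of its color. Its *target* is the stop of the leaf given by the address of $s$. We repeat the target $W=2\cdot4^Md\Lambda$ times.

Thus $T_s$ has $O(16^Md^2)$ points. It is $x$-monotone with slopes in $[-1,1]$, so it is 3-packed. Any two different locations in the construction are at least $\varepsilon$ apart. We set $c_1=1$, $c_2=2$, and $c_3=2/\varepsilon$.

**From keys to a clustering.** Suppose a node is active for $s$ with key $k=(i,w,z)$. Apart from repetitions, the part of $T_s$ on the tour of this node depends only on $k$. Indeed, $k$ records the node and $b_{i+1},\dots,b_{2M}$, and it records $u$ if $i\le M$. Call this part $P_k$.

Take $h$ keys that hit all sites and open their pathlets $P_k$. Each $T_s$ assigns one subtrajectory, at distance zero, containing all copies of its target. There are at most $16^Md|U|$ sites, and each pays at most $2\Lambda/W$ for uncovered points. Hence $\mathrm{OPT}\le h+4^M|U|$.

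**From a clustering to keys.** Consider any clustering, with reuse allowed. Say that $P$ *serves* $s$ if a subtrajectory of $T_s$ containing a copy of the target is assigned to $P$ at distance less than $\varepsilon/2$. An unserved site pays at least 1, either for a distance or for leaving at least half of its points uncovered. We hit each unserved site with a key of its own.

It remains to hit all sites served by a pathlet $P$ with a single key. Let $P$ serve $s$ through the subtrajectory $S$. Let $\nu$ be the deepest node whose tour contains $S$. The tours of the children of $\nu$ are separated by stops owned by $\nu$, so $S$ contains a stop owned by $\nu$. Let $k$ be its color.

If $P$ serves $s'$ through $S'$, then $\mathrm{fr}(S,S')<\varepsilon$, so $S$ and $S'$ visit the same locations. If $k$ is private, then $s'=s$, and one key suffices. Otherwise $k$ is a key whose node is an ancestor of $\nu$. Since the color $k$ occurs in $T_{s'}$, this node is active for $s'$ with key $k$. Its tour contains the target of $s'$, so $k$ hits $s'$.

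Therefore $h\le\mathrm{OPT}$, and the lemma follows from (1). ∎

Coincident points are only a convenience. Separating them by sufficiently small horizontal shifts changes $\mathrm{OPT}$ by less than 1.

### 3.2 Hard instances of small degree

We need a gap of $\Omega(M)$ at degree $2^{O(M)}$. We use two known results.

**2-to-1 games [9, 14].** A 2-to-1 game is a bipartite multigraph with an exactly two-to-one map $\pi_e:[2R]\to[R]$ on each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. For every $\varepsilon>0$ there is an $R$ for which it is NP-Hard to distinguish games where some labeling satisfies a $1-\varepsilon$ fraction of the edges from games where none satisfies more than an $\varepsilon$ fraction.

**Gaussian bounds [17, Theorem 1.14 and Proposition 1.15].** Take $R$ independent copies of a pair of finite random variables with maximal correlation at most $3/5$. Let $f$ and $g$ be $[0,1]$-valued functions of the first and second components, respectively. For every $\xi>0$ there is a $\delta>0$, depending only on $\xi$ and the smallest nonzero probability of the pair, such that

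$$\max_j\min\{\mathrm{Inf}_jf,\mathrm{Inf}_jg\}\le\delta\quad\Longrightarrow\quad\mathbb{E}[fg]\ge\Gamma(\mathbb{E}f,\mathbb{E}g)-\xi.$$

Here $\mathrm{Inf}_j$ is the expected variance in coordinate $j$ when the other coordinates are fixed. The quantity $\Gamma(\mu,\mu')$ is the probability that two standard Gaussians with correlation $-3/5$ fall in their upper tails of measures $\mu$ and $\mu'$.

**Lemma 3.2.** *There is an absolute constant $c$ such that, for every fixed $M$ divisible by 4, it is NP-Hard to distinguish $\mathrm{opt}\le3|U|$ from $\mathrm{opt}>M|U|/64$ in two-sided cover instances of degree at most $2^{cM}$.*

*Proof.* Start from a 2-to-1 game. Its parameter $\varepsilon$ will be chosen last, as a function of $M$.

**A distribution on clauses.** Create vertices $(u,x)$ for $x\in[M]^{2R}$ and $(v,y)$ for $y\in[M]^R$. Choose a uniform edge $e=(u,v)$, uniform sets $X,Y\subseteq[M]$ of size $M/4$, and a uniform $x$. Then choose the coordinates $y_j$ independently, as follows.

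- If $x_a\in X$ for some $a\in\pi_e^{-1}(j)$, choose $y_j$ uniformly outside $Y$.
- Otherwise, choose $y_j$ uniformly in $Y$ with probability $4/9$, and uniformly outside $Y$ with probability $5/9$.

Output the clause $((u,x),(v,y),X,Y)$.

The first case has probability $7/16$, so $y$ is uniform given $e,X,Y$. The block of $x$ indexed by $\pi_e^{-1}(j)$ and the symbol $y_j$ depend on each other only through two indicators: that of the first case, and that of $y_j\in Y$. Their maximal correlation is therefore the absolute correlation of these indicators, which is $7/\sqrt{189}<3/5$.

Represent this distribution by a multiset $\mathcal{E}$ of clauses, of polynomial size. The *mean size* of a choice of lists is the average, over $\mathcal{E}$, of the total size of the two lists in a clause.

**Completeness.** Given a labeling $\sigma$, use the lists $\{x_{\sigma(u)}\}$ and $\{y_{\sigma(v)}\}$. No clause arising from a satisfied edge is violated. In the first case of the game, these lists violate at most an $\varepsilon$ fraction of $\mathcal{E}$.

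**Soundness.** In the second case, we show that lists of mean size at most $M/32$ violate at least an $\eta$ fraction of $\mathcal{E}$, where $\eta=2^{-O(M)}$ does not depend on $\varepsilon$.

Let $f_{u,X}(x)$ be the indicator of $A_{(u,x)}\subseteq X$, and define $g_{v,Y}$ likewise. For at least three quarters of the edges,

$$\mathbb{E}_x|A_{(u,x)}|+\mathbb{E}_y|A_{(v,y)}|\le M/8.$$

On such an edge, at least half of the lists on each side have size at most $M/4$. Hence there are $X$ and $Y$ for which $f=f_{u,X}$ and $g=g_{v,Y}$ both have mean at least $\mu=2^{-M-1}$.

The Gaussian upper tail of measure $\mu$ begins at some $t=O(\sqrt M)$. Integrating the joint density over $[t,t+1]^2$ gives $\Gamma(\mu,\mu)\ge\beta$ for some $\beta=2^{-O(M)}$. Set $\xi=\beta/4$ and $\gamma=\beta/8$, and take $\delta$ from the Gaussian bound.

Let $\tilde f$ and $\tilde g$ be the averages of $f$ and $g$ when each of their $R$ blocks is resampled with probability $\gamma$. In the Efron–Stein decomposition by blocks, components with different index sets are uncorrelated. Components with a common index set of size $s$ have correlation at most $(3/5)^s$ [17, Section 2]. By Cauchy–Schwarz,

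$$|\mathbb{E}[fg]-\mathbb{E}[\tilde f\tilde g]|\le\max_s2\gamma s(3/5)^s\le2\gamma.$$

Now decompose $f=\sum_Sf_S$ by single coordinates, which does not depend on the edge. Put

$$I_a(f)=\sum_{S\ni a}(1-\gamma)^{|S|}\|f_S\|_2^2.$$

Then $\sum_aI_a(f)\le1/\gamma$. Since $2|\pi_e(S)|\ge|S|$, we have $\mathrm{Inf}_j\tilde f\le\sum_{a\in\pi_e^{-1}(j)}I_a(f)$. Similarly, $\mathrm{Inf}_j\tilde g\le I_j(g)$.

Call $a$ a *candidate* for $u$ if $I_a(f_{u,X})>\delta/2$ for some $X$, and define candidates for $v$ in the same way. Each vertex has at most $q=2^{M+1}/(\gamma\delta)$ candidates. Labeling each vertex by a random candidate shows that at most an $\varepsilon q^2$ fraction of the edges have a consistent pair of candidates. We require $\varepsilon q^2\le1/4$.

At least half of the edges therefore have sets $X,Y$ as above and no consistent pair of candidates. For these, the Gaussian bound applies to $\tilde f,\tilde g$ and gives $\mathbb{E}[fg]\ge\beta-\xi-2\gamma=\beta/2$. The pair $(X,Y)$ is drawn with probability at least $4^{-M}$, so we may take $\eta=4^{-M}\beta/4$.

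**Reducing the degree.** Let $\theta=\min\{\mu,\eta/2\}$. The *cloud* of a vertex is the set of clauses of $\mathcal{E}$ containing it. On each cloud, place a graph of degree $D=\theta^{-O(1)}$, with loops allowed, in which any two subsets of density at least $\theta$ are joined by an edge. Powers of explicit constant-degree expanders have this property.

The final instance has two copies of $\mathcal{E}$ as its sides $U$ and $V$. Consider each $e=(w,w',X,Y)\in\mathcal{E}$, each neighbor $e'$ of $e$ in the cloud of $w$, and each neighbor $e''$ of $e$ in the cloud of $w'$. We include the clause $(e',e'',X,Y)$. The degree is at most $D^2=2^{O(M)}$.

In the first case of the game, give every member of a cloud the one-element list of its vertex. For each violated $e$, add an element outside $X$ to the lists of its at most $D$ neighbors in $U$. If $\varepsilon\le1/D$, the total size is at most $3|U|$.

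In the second case, consider lists of total size at most $M|U|/64$. Call a list *popular* in a cloud if at least a $\mu$ fraction of the cloud uses it. Unpopular lists account for at most half of the cloud. So the smallest popular list $B_w$ in the cloud of $w$ has at most twice the average size in that cloud.

The lists $B_w$ thus have mean size at most $M/32$, and they violate at least an $\eta$ fraction of $\mathcal{E}$. In each cloud, less than a $\theta$ fraction of the members lack a neighbor using $B_w$. Since $2\theta\le\eta$, some violated $e$ has such a neighbor on both sides. These two neighbors violate a clause of the final instance. ∎

Lemmas 3.1 and 3.2 give a gap of $M/512$ for trajectories with $2^{O(M)}$ points. Choosing $M=\Theta(\log L)$ proves the following.

**Theorem 3.3.** *There is a constant $c>0$ such that, for every sufficiently large fixed $L$, it is NP-Hard to approximate subtrajectory clustering within $c\log L$. This holds in both models, even for 3-packed trajectories in the plane with at most $L$ points each.*

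### 3.3 Dependence on the total size

Theorem 3.3 concerns fixed $L$. A different source of two-sided cover instances gives a bound that grows with $m$.

**Theorem 3.4.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, there is a constant $c>0$ such that no polynomial-time algorithm achieves ratio $c\log m/\log\log m$. This holds in both models, even for 3-packed trajectories in the plane.*

*Proof.* Given a formula of size $N$, let $M=\lceil\log N\log\log N\rceil$. The PCP theorem [3] and $O(\log M)$ parallel repetitions [20] produce a bipartite game with arbitrary maps $\pi_e$. It has an edge set $E$ of size $2^{O(M)}$ and at most $2^q$ labels, where $q=O(\log M)$. If the formula is satisfiable, all edges can be satisfied. Otherwise every labeling satisfies less than a $1/(2(M+1)^2)$ fraction.

We give each label $a$ a nonempty set $C_a\subseteq[M]$ of size at most $q$, so that every set $A$ of size at most $M/2$ contains $C_a$ for at most $M+1$ labels. To do so, choose the sets one at a time by exhaustive search, minimizing

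$$\sum_{|A|\le M/2}2^{|\{a\,:\,C_a\subseteq A\}|}.$$

A set formed from $q$ independent uniform elements multiplies this sum by at most $1+2^{-q}$ in expectation. The final sum is therefore less than $2^{M+2}$, as needed.

Let $U$ and $V$ be copies of $E$. Consider an edge $e=(u,v)$ and sets $X,Y$ of size at most $M/2$ such that no label $a$ has both $C_a\subseteq X$ and $C_{\pi_e(a)}\subseteq Y$. Include the clause $(e',e'',X,Y)$ for every edge $e'$ at $u$ and every edge $e''$ at $v$. A satisfying labeling gives $\mathrm{opt}\le2q|E|$.

Conversely, suppose $\mathrm{opt}\le M|E|/4$. Give each game vertex $w$ the smallest list $B_w$ used by an edge at $w$, on the side of $w$. On at least half of the edges, $B_u$ and $B_v$ both have size at most $M/2$. They must then contain the sets of a consistent pair of labels. Labeling each $w$ by a random $a$ with $C_a\subseteq B_w$ satisfies at least a $1/(2(M+1)^2)$ fraction of the edges in expectation. So the formula is satisfiable.

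Lemma 3.1 now gives a gap of $\Omega(M/\log M)$. Both $m$ and the running time are $2^{O(M)}=N^{O(\log\log N)}$. ∎

## 4 BACKUP DICTIONARIES

In this section we round a fractional cover with prescribed radii. We are given a radius $\rho_T\ge0$ for each trajectory $T$, a set of *required* points, and a set $\mathcal{C}$ of pathlets called *centers*. Each center $C$ has a weight $y_C\ge0$, and $\|y\|$ denotes the total weight.

For a subtrajectory $I$ of $T$, let $\mathrm{supp}(I)$ be the set of centers within distance $\rho_T$ of some subtrajectory of $T$ containing $I$. We assume the following.

- **(C1)** Every center has at most $L$ points, and $|\mathcal{C}|\le8L^2\|y\|$.
- **(C2)** For every required point $p$, the centers in $\mathrm{supp}(p)$ have total weight at least $1/4$.

For arbitrary trajectories in the single-use model, we also assume a fractional assignment.

- **(C3)** There are masses $x_{S,C}\ge0$ with $\sum_{S\subseteq T}x_{S,C}\le y_C$ for every $T$ and $C$. A pair with $S\subseteq T$ has positive mass only if $\mathrm{fr}(S,C)\le\rho_T$. For every required $p$, the pairs with $p\in S$ have total mass at least $1/4$.

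In this section, the bound on the lengths of the trajectories is used only for the single-use model.

### 4.1 Types

Let $\mathbb{V}$ be the multiset of all points of all centers. We call them *vertices*. By (C1), $|\mathbb{V}|\le8L^3\|y\|$. Put $B=L^4$. For each vertex $v$, fix an ordering of $\mathbb{V}$ by distance from $v$, and let $\mathrm{Near}(v)$ consist of the first $B$ vertices, or all of them if there are fewer.

A point of $T$ is *crowded* if more than $B$ vertices lie within distance $5\rho_T$ of it. A *piece* is a subtrajectory $I$ that contains an uncrowded point and has $\mathrm{supp}(I)\ne\emptyset$.

The number of pieces grows with $n$. The next lemma replaces them by a set of constraints whose size does not.

**Lemma 4.1.** *In polynomial time one can give each piece $I$ of each trajectory $T$ a type $(v,N)$, consisting of a root $v\in\mathbb{V}$ and a set $N$ of at most $B$ centers, such that:*

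1. *$\mathrm{supp}(I)\subseteq N$;*
2. *every $C\in N$ is within distance $3\rho_T$ of a subtrajectory of $T$ containing $I$;*
3. *every $C\in N$ has a vertex $w$ with $v\in\mathrm{Near}(w)$;*
4. *over all trajectories, each vertex is the root of at most $L^{19}$ different types.*

*Proof.* Write $\rho=\rho_T$. Let $p\in I$ be uncrowded. Since $\mathrm{supp}(I)\neq\emptyset$, some vertex $v$ lies within $\rho$ of $p$. Let $Q$ be the set of centers having a vertex within $2\rho$ of $v$. Then $\mathrm{supp}(I)\subseteq Q$.

The vertices within $2\rho$ of $v$ form a prefix, of length at most $B$, of the ordering for $v$. So $|Q|\le B$, and there are at most $B$ possibilities for $Q$ given $v$. If $w$ is within $2\rho$ of $v$, then all vertices within $2\rho$ of $w$ are within $5\rho$ of $p$, so $v\in\mathrm{Near}(w)$. Thus property 3 holds for any $N\subseteq Q$.

Among the subtrajectories that contain $I$ and are within $\rho$ of a center, let $S_1$ start first and let $S_2$ end last. Let $C_1,C_2\in Q$ be corresponding centers. Let $J$ run from the start of $S_1$ to the end of $S_2$, and let $q'$ and $q$ be the first and last points of $I$.

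Follow an optimal coupling of $S_1$ and $C_1$ up to a pair $(q,z)$. Then continue along an optimal coupling of $S_2$ and $C_2$, starting from a pair containing $q$. This gives a coupling of width at most $\rho$ between $J$ and a sequence $Z$, where $Z$ is a prefix of $C_1$ followed by a suffix of $C_2$. Let $(q',z')$ be a pair in the first portion of this coupling, and let $Z_0$ be the part of $Z$ from $z'$ to $z$. Define

$$N=\{C\in Q:\ \mathrm{fr}(C,Z')\le2\rho\text{ for some contiguous }Z'\text{ with }Z_0\subseteq Z'\subseteq Z\}.$$

If $I\subseteq S\subseteq J$, then restricting the coupling to $S$ couples it with such a $Z'$. Every subtrajectory that witnesses membership in $\mathrm{supp}(I)$ lies in $J$, so property 1 follows from the triangle inequality. Conversely, restricting the coupling to such a $Z'$ couples it with a subtrajectory containing $q'$ and $q$. This gives property 2.

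Given $Q$, there are at most $B^2L^3$ possibilities for $(Z,Z_0)$. Given these, the nonempty set $N$ grows monotonically with $\rho$, so it takes at most $B$ values. Hence $v$ is the root of at most $B\cdot B^2L^3\cdot B=L^{19}$ types. ∎

### 4.2 Sampling centers

Let $K=\lceil\log_2(L+1)\rceil$, and let $\alpha$ be a sufficiently large absolute constant. To *sample at rate $\lambda$* means to open, independently for each center $C$, a Poisson number of copies with mean $\lambda y_C$.

In each of three settings, we select pieces that together contain all uncrowded required points. The selection does not depend on the sample. Each selected piece is then either covered or declared *failed*. A type is *bad* if some piece of that type fails. In each setting we prove that

$$\Pr[\text{a given type is bad}]\le L^{-28}.\tag{2}$$

**The reuse model.** Select each uncrowded required point as a piece, and sample at rate $\alpha K$. A piece of type $(v,N)$ fails if no center of $N$ is sampled. By (C2) and property 1, this has probability at most $e^{-\alpha K/4}$. The event depends only on the type, so (2) holds. By property 2, every other piece can be covered at distance $3\rho_T$.

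**Packed trajectories.** Proceed in the same way, but open $\lfloor2\kappa\rfloor+1$ copies of each sampled center. The next lemma shows that this permits single use, at distance $6\rho_T$.

**Lemma 4.2.** *Let $T$ be $\kappa$-packed, let $C$ be a pathlet, and let $r\ge0$. The subtrajectories of $T$ within distance $r$ of $C$ are covered by at most $2\kappa+1$ subtrajectories within distance $2r$ of $C$.*

*Proof.* Assume $r>0$. The case $r=0$ follows by taking $r$ sufficiently small. Let $c$ be the first point of $C$. Consider the maximal runs of consecutive points of $T$ within $2r$ of $c$, and keep those containing a point within $r$ of $c$.

After each kept run except possibly the last, the curve leaves the disk of radius $2r$ around $c$. On its way out it travels length at least $r$ inside that disk, and these portions of the curve are disjoint. So at most $2\kappa+1$ runs are kept.

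Every subtrajectory within $r$ of $C$ starts in a kept run. Among those starting in a given run, take one that ends last and extend it backward to the start of the run. It contains all the others. Coupling the added points with $c$ shows that it is within $2r$ of $C$. ∎

**Arbitrary trajectories.** Here different parts of a trajectory may compete for the same copy. We resolve the competition by a matching, using (C3).

Arrange the points of $T$, by position, in a binary search tree with at most $K$ levels. The *apex* of a subtrajectory is its shallowest point. It is an ancestor of all points of the subtrajectory.

For each uncrowded required point $p$, choose an ancestor $c$ such that the pairs $(S,C)$ with $p\in S$ and apex $c$ have mass at least $1/(4K)$. For each $c$, consider the points that chose it. Take the leftmost one with $p\le c$ and the rightmost one with $p>c$, if they exist. For each of these, select the piece extending from $p$ to $c$. The selected pieces contain all uncrowded required points.

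Each selected piece *owns* the pairs counted for its endpoint $p$. The centers of these pairs lie in its support, and each pair has at most two owners. By (C3), every set $\mathcal{I}$ of selected pieces of $T$ satisfies

$$y\Big(\bigcup_{I\in\mathcal{I}}\mathrm{supp}(I)\Big)\ge\frac{|\mathcal{I}|}{8K}.\tag{3}$$

Sample at rate $\lambda=\alpha K^2$. For each trajectory, join each selected piece of type $(v,N)$ to all sampled copies of centers in $N$, and compute a maximum matching. By property 2, the matched pieces are covered by distinct copies at distance $3\rho_T$. The unmatched pieces fail.

**Lemma 4.3.** *This procedure satisfies (2).*

*Proof.* For a set $\Theta$ of types, let $N(\Theta)$ be the union of their sets of centers. Call $\Theta$ *deficient* if the expected number of sampled copies in $N(\Theta)$ is at least $\alpha K|\Theta|/8$, while the actual number is at most half its expectation. By the Poisson lower-tail bound, a fixed $\Theta$ is deficient with probability at most $e^{-\alpha K|\Theta|/64}$.

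Draw an arc from type $(v,N)$ to type $(v',N')$ if $v'\in\mathrm{Near}(w)$ for some vertex $w$ of a center in $N$. This digraph does not depend on the sample. Its out-degree is at most $BL\cdot B\cdot L^{19}=L^{28}$. By property 3, two types that share a center have arcs in both directions.

Suppose a piece $I_0$ fails. Let $\mathcal{I}$ be the set of pieces reachable from $I_0$ by alternating paths, and let $\Theta$ be the set of their types. Since the matching is maximum, every copy adjacent to $\mathcal{I}$ is matched into $\mathcal{I}\setminus\{I_0\}$. So $N(\Theta)$ has fewer than $|\mathcal{I}|$ sampled copies. By (3) and property 1, the expected number is at least $\alpha K|\mathcal{I}|/8$. Thus $\Theta$ is deficient.

The alternating paths also show that $\Theta$ is spanned by a directed tree rooted at the type of $I_0$. For a given root, at most $(4L^{28})^s$ sets of size $s$ are spanned in this way. The probability that a given type is bad is therefore at most

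$$\sum_{s\ge1}\big(4L^{28}e^{-\alpha K/64}\big)^s\le L^{-28}.\qquad\blacksquare$$

### 4.3 Analysis

A required point is *left over* if it is crowded or lies in a failed piece. All other required points are already covered. We cover the leftover points by single-point pathlets.

Give each leftover point $p$ the radius $\rho_p$ of its trajectory. Scan these points by nondecreasing radius, and keep $p$ unless it is within $10\rho_p$ of a point already kept. The balls of radius $5\rho_p$ around the kept points are disjoint. Open each kept point as a pathlet, with one copy in the reuse model and $L$ copies in the single-use model. Every leftover point can now be assigned at distance at most $10\rho_p$.

The ball of a kept crowded point contains more than $B$ vertices, so there are at most $|\mathbb{V}|/B$ such points. Any other kept point lies in a failed piece. By property 1, its ball contains a vertex of a center belonging to a bad type. Each type accounts for at most $BL$ vertices. By property 4 and (2), the expected number of kept points is at most

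$$\frac{|\mathbb{V}|}{B}+BL\cdot|\mathbb{V}|L^{19}\cdot L^{-28}=\frac{2|\mathbb{V}|}{L^4}\le\frac{16\|y\|}{L}.$$

The single-point pathlets thus add at most $16\|y\|$ copies in expectation. Sampling at rate $\lambda$ opens $\lambda\|y\|$ copies in expectation. We obtain the following theorem.

**Theorem 4.4.** *Assume (C1) and (C2). In expected time polynomial in the input size and $\|y\|$, one can compute a dictionary and an assignment that cover all required points, with every assigned subtrajectory of $T$ within $10\rho_T$ of its pathlet. Each pathlet is a center or a single point. The expected size of the dictionary is*

- *(a) $O(\|y\|\log L)$ in the reuse model, for trajectories of any length;*
- *(b) $O(\kappa\|y\|\log L)$ in the single-use model, for $\kappa$-packed trajectories with at most $L$ points;*
- *(c) $O(\|y\|\log^2L)$ in the single-use model, for trajectories with at most $L$ points, if (C3) holds.*

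## 5 SUBTRAJECTORY CLUSTERING

The backup dictionary alone does not give a good clustering, because a trajectory may need $L$ assignments and pays a distance for each. We therefore round a linear program directly, and let each trajectory fall back on the backup dictionary with probability at most $1/L$.

### 5.1 A linear program

Let $S$ and $P$ range over all input subtrajectories. Minimize

$$c_1\sum_Py_P+c_2\sum_T\sum_{p\in T}\frac{z_p}{|T|}+c_3\sum_{S,P}\mathrm{fr}(S,P)\,x_{S,P}$$

over nonnegative variables, subject to

$$z_p+\sum_{S\ni p}\sum_Px_{S,P}\ge1\ \text{ for all }p,\qquad\sum_{S\ni p}x_{S,P}\le y_P\ \text{ for all }p,P.\tag{4}$$

In the single-use model, we also require

$$\sum_{S\subseteq T}x_{S,P}\le y_P\ \text{ for all }T,P.\tag{5}$$

**Lemma 5.1.** *The optimal value $\mathrm{LP}$ is at most $2\,\mathrm{OPT}$.*

*Proof.* Replace each pathlet of a clustering by the closest subtrajectory assigned to it. By the triangle inequality, this at most doubles each distance [1, Lemma 5.1]. In the single-use model, the result is a feasible solution.

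In the reuse model, first discard redundant assignments, so that each point lies in at most two subtrajectories of each pathlet. Doubling $y$ then gives a feasible solution. In either model, each of the three terms at most doubles. ∎

Fix an optimal solution. By decreasing variables, we may assume $x_{S,P}\le1$ and $y_P\le L^2$. Call $p$ *required* if $z_p\le1/2$, and put

$$D_T=\sum_{S\subseteq T}\sum_P\mathrm{fr}(S,P)\,x_{S,P}.$$

### 5.2 Choosing centers

**Lemma 5.2.** *One can compute centers of total weight $\|y\|$ that satisfy (C1) and (C2) with $\rho_T=32D_T$, unless no point is required. In the single-use model, (C3) holds as well.*

*Proof.* Let $r_T=8D_T$. Call a pair $(S,P)$ with $S\subseteq T$ *near* if $\mathrm{fr}(S,P)\le r_T$. By Markov's inequality, the other pairs of $T$ have total mass at most $1/8$.

Call $S$ *heavy* if its near pairs have mass at least $1/(8L^2)$. Call a near pair *good* if its subtrajectory is heavy. Since $T$ has at most $L^2$ subtrajectories, its near pairs that are not good have mass at most $1/8$. Every required point is therefore covered by good pairs of mass at least $1/4$.

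Scan the heavy subtrajectories by nondecreasing $r_T$. Make $S\subseteq T$ a center unless it is within $2r_T$ of an earlier center. The Fréchet balls of radii $r_T$ around the centers are disjoint. By (4), each has $y$-weight at least $1/(8L^2)$. This gives (C1).

Move the weight of each $P$, together with its good pairs, to the center $C$ nearest to $P$. If $(S,P)$ is good, some center is within $2r_T$ of $S$. Hence $\mathrm{fr}(P,C)\le3r_T$ and $\mathrm{fr}(S,C)\le4r_T=\rho_T$. Now (4) gives (C2), and (5) gives (C3). ∎

### 5.3 Analysis

If no point is required, the algorithm returns the empty dictionary, which costs at most $2\,\mathrm{LP}$. Otherwise it opens the backup dictionary given by Lemma 5.2 and Theorem 4.4. After redundant assignments are removed, each $T$ has at most $L$ backup assignments, each at distance at most $320D_T$.

Next, let $\lambda=8\ln L$. Independently for each $P$, open a Poisson number of further copies with mean $\lambda y_P$. Each copy chooses its subtrajectories independently of the other copies.

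- In the single-use model, it chooses at most one subtrajectory of each trajectory, taking $S$ with probability $x_{S,P}/y_P$. This is possible by (5).
- In the reuse model, it takes each $S$ independently with that probability.

If these assignments miss a required point of $T$, we replace all assignments of $T$ by its backup assignments.

Fix a required point $p$. By (4), the quantity $t=\sum_{S\ni p}x_{S,P}/y_P$ is at most 1. In both models, a copy of $P$ covers $p$ with probability at least $1-e^{-t}\ge t/2$. The number of copies covering $p$ is thus Poisson with mean at least $\lambda/4$. So $T$ uses its backup with probability at most $Le^{-\lambda/4}=1/L$.

The expected distance cost is therefore at most $(\lambda+320)\,c_3\sum_TD_T$. Only points with $z_p>1/2$ remain uncovered, and they cost at most twice their contribution to $\mathrm{LP}$. The expected number of pathlets is $\lambda\|y\|$ plus the bound of Theorem 4.4. Together with Lemma 5.1, this proves our main algorithmic result.

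**Theorem 5.3.** *Let every trajectory have at most $L$ points. A randomized algorithm with polynomial expected running time computes a subtrajectory clustering of expected cost*

- *(a) $O(\log L)\cdot\mathrm{OPT}$ in the reuse model;*
- *(b) $O(\kappa\log L)\cdot\mathrm{OPT}$ in the single-use model, if every trajectory is $\kappa$-packed;*
- *(c) $O(\log^2L)\cdot\mathrm{OPT}$ in the single-use model, for arbitrary trajectories.*

Taking the best of several runs gives these bounds with high probability. Parts (a) and (c) use only the triangle inequality, so they hold for points in any metric space.

## 6 COVERING WITH SHORT PATHLETS

We now allow trajectories of any length and work in the reuse model. We are given $\ell$, $\Delta$, and a set of required points, which may be all points. A dictionary *covers at radius $\Delta$* if every required point lies in a subtrajectory within discrete Fréchet distance $\Delta$ of a pathlet. Let $k$ be the least size of such a dictionary whose pathlets have at most $\ell$ points.

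**Theorem 6.1.** *In expected polynomial time, one can compute a dictionary of expected size $O(k\log(\ell+1))$ that covers at radius $360\Delta$ and whose pathlets have at most $\ell$ points.*

*Proof.* Split each subtrajectory $S$ greedily into maximal runs of diameter at most $2\Delta$. If there are at most $\ell$ runs, their first points form a *candidate*, which is within $2\Delta$ of $S$. This happens whenever $S$ is within $\Delta$ of a pathlet with at most $\ell$ points, since the greedy split uses the fewest runs.

Each optimal pathlet is thus within $3\Delta$ of a candidate, so $k$ candidates cover at radius $4\Delta$. Compute an optimal fractional cover $y$ by candidates at this radius. Then $\|y\|\le k$.

Fix a required point $p$. Starting at $p$, split its trajectory greedily in each direction into maximal runs of diameter at most $8\Delta$. A subtrajectory that contains $p$ and is within $4\Delta$ of a candidate ends in one of the first $\ell$ runs on each side. Two such subtrajectories ending in the same two runs are within $8\Delta$ of each other. Hence the candidates covering $p$ fall into at most $\ell^2$ groups, each of diameter at most $16\Delta$.

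Call a candidate *heavy* if the weight within $16\Delta$ of it is at least $1/(2\ell^2)$. The groups of smaller weight contribute at most $1/2$ in total. So heavy candidates cover $p$ with weight at least $1/2$.

Take as centers a maximal set of heavy candidates at pairwise distances greater than $32\Delta$. There are at most $2\ell^2\|y\|$ of them. Move the weight of every candidate to its nearest center. Then (C1) and (C2) hold with $L=\max\{\ell,2\}$ and $\rho_T=36\Delta$, and Theorem 4.4(a) applies. ∎

## 7 CONCLUSION

We showed that subtrajectory clustering admits approximation ratios independent of the number of trajectories. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio is $\Theta(\log L)$ for $O(1)$-packed trajectories, and also for arbitrary trajectories when pathlets may be reused.

Two gaps remain. For arbitrary trajectories in the single-use model, our bounds are $\Omega(\log L)$ and $O(\log^2L)$. In terms of the total size, Theorem 3.4 is a factor $\log\log m$ below the greedy ratio of [1]. It would also be useful to know whether Lemma 4.1 has an analogue for the continuous Fréchet distance, where a single edge may pass through many crowded places.
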